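\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}

\title{The limits of two-choice regulation in closed networks with individual rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A closed network with $N$ one-server queues of capacity $K$ and one infinite-server queue is considered, as a model of bike-sharing. Each queue has its own rate, and a returning customer is directed to one of two queues drawn at random. We let $N$, then $K$, tend to infinity and optimize the fleet size. With equal rates, the least-loaded rule is known to make empty and full queues exponentially rare. With rates uniform on $(0,2]$, we show that their proportion is asymptotic to $\log K/(4K)$. We then let a fraction $\beta$ of the customers follow the advice, and determine the optimal rate of failed operations in the worst case over the rate distributions for which it can vanish. It is asymptotic to $1/(CK)$ for monotone rules that see only the two loads and one of $C=o(K)$ cluster labels per queue, and to $2\pi^2(1+\beta^2)/(\beta K^2)$ for arbitrary rules.
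\end{abstract}

\maketitle

\section{Introduction}

{\bf Two choices in closed networks.} Sending each customer to the shorter of two random queues is a classical way to balance a large system \cite{VDK,Mitz}. Fricker and Gast \cite{FG} applied it to a closed network of identical stations with $K$ docks. They measure performance by the proportion of \emph{problematic} stations, those which are empty or full. Without choice it is at best $2/(K+1)$. With two choices it is at most $4\sqrt K\,2^{-K/2}$ for a wide range of fleet sizes.

{\bf Clusters.} Fricker and Servel \cite{FS} extended the analysis to a fixed number of clusters of identical stations, both stations being drawn in the same cluster. The exponential bound then holds in one cluster at a time, and the imbalance between clusters leaves a proportion of problematic stations that no sizing removes. They set aside as intractable the networks where stations with different parameters are mixed together. They also leave open the performance when only a fraction of the users follow the advice.

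{\bf Motivation.} Mixing is the natural remedy for imbalance, since a choice between two different stations can move bikes towards the busier one. Moreover, no two real stations have the same demand, so clusters are only a summary of what the operator knows. This raises three questions. When choice is able to absorb the imbalance, does the exponential bound come back? If not, can another rule restore it? And how many clusters does a rule have to distinguish?

{\bf A model.} Each station has its own pickup rate, drawn from a distribution $\nu$ with mean $1$, the \emph{profile}. A returning user draws two stations from the whole network and, with probability $\beta\in(0,1]$, goes to the one designated by a rule. A \emph{$C$-cluster rule} gives each station one of $C$ labels according to its rate. It decides from the labels and loads of the two stations, and an extra bike never makes a station more likely to be designated. The \emph{loss} is the rate of failed pickups and failed returns per station.

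The loss can vanish only if $\nu$ is dominated, in the convex order, by the uniform distribution $\nu_\beta$ on $[1-\beta,1+\beta]$. Such profiles are called \emph{balanced}.

{\bf The results.} In all of them the number of stations tends to infinity first, and the fleet size is optimized. Asymptotics are for $K\to\infty$ with $\beta$ fixed.

The answer to the first two questions is no. Take $\beta=1$ and rates uniform on $(0,2]$, which is a balanced profile. Proposition~\ref{prop:P} shows that the proportion of problematic stations is asymptotic to
\[
\frac{\log K}{4K}\ \text{ for the least-loaded rule},\qquad
\frac{2\pi^2}{K^2}\ \text{ for the best cluster rule},
\]
the number of clusters being unrestricted. The first value tends to $0$, but more slowly than in a homogeneous network with no choice at all.

For the loss, we solve the minimax problem for every $\beta$. In the worst case over balanced profiles, the optimal loss is asymptotic to
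\[
\frac1{CK}\ \text{ for $C$-cluster rules with } C=o(K),\qquad
\frac{2\pi^2(1+\beta^2)}{\beta K^2}\ \text{ for arbitrary rules}
\]
(Propositions~\ref{prop:C} and~\ref{prop:all}). In both cases $\nu_\beta$ is asymptotically the worst profile. The first constant does not depend on $\beta$. The second lower bound covers rules that know all the rates and the whole past of the network. It follows that a number of clusters of order $K$ is necessary and sufficient to reach the optimal order (Corollary~\ref{cor}). Finally, for every profile and every $K$, the least-loaded rule exactly minimizes the loss among one-cluster rules (Proposition~\ref{prop:LL}).

The mechanism is the following. Whatever the rule, the return rates offered to the stations are at most as dispersed as a uniform distribution. When the pickup rates are themselves uniform, matching them uses all of this dispersion. Any further variation of the return rate, such as the feedback that keeps a station away from $0$ and $K$, must be paid for in losses.

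{\bf Related works.} For $\beta=1$, being balanced is the non-strict form of the stability condition of Mukhopadhyay and Mazumdar \cite{MM} for an open two-choice system with finitely many speeds. For a fixed closed network, Banerjee, Kanoria and Qian \cite{BKQ} obtain a loss exponentially small in the number of vehicles under a strict Hall-type condition. Kanoria and Qian \cite{KQ} obtain a gap inversely proportional to this number without knowing the demand rates. Servers with individual rates are studied in \cite{BMT}, and the accuracy of heterogeneous mean-field approximations in \cite{AG,Ying}. We know of no earlier sharp dependence on $K$, or on the number of clusters, that is uniform over profiles.

Several ideas are borrowed. Large vehicle networks are decoupled into one-station problems in \cite{BBC}. The order $K^{-2}$ for a buffer controlled at a strictly convex cost goes back to Berry and Gallager \cite{BG}, and the constant $4\pi^2$ is the least Fisher information on a unit interval \cite{Bickel}. The order $1/(CK)$ parallels the error of an estimator with $CK$ memory states \cite{LR}. The description of the attainable return rates is the two-bidder case of Border's theorem \cite{Border}, made monotone by an argument from \cite{GKRS}.

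{\bf Outline of the paper.} Section~\ref{sec:model} defines the network and the rules. Section~\ref{sec:conv} identifies the large-network limit of cluster rules. Section~\ref{sec:perf} proves the lower bounds and constructs matching rules. Section~\ref{sec:dim} draws the consequences for sizing, and Section~\ref{sec:concl} discusses the scope of the results. Three technical proofs are in the Appendix.

\section{Model Description}\label{sec:model}

Fix $\beta\in(0,1]$, $\mu>0$ and $K\geq1$. A profile is a probability measure $\nu$ on $(0,2]$ with mean $1$. The rates $\lambda_1,\lambda_2,\dots$ are drawn independently from $\nu$ and then kept fixed. All statements hold for almost every draw.

There are $N$ queues of capacity $K$, an infinite-server queue called the \emph{pool}, and $M$ customers. Queue $v$ has a Poisson clock of rate $\lambda_v$. When it rings, one customer moves from $v$ to the pool, unless $v$ is empty, in which case a pickup fails. Each customer in the pool attempts a return at rate $\mu$. She draws two queues independently and uniformly. With probability $\beta$ she tries the one designated by the rule, and otherwise the first one. If that queue is full, the return fails and she stays in the pool. A general rule may use the rates, the whole past and extra randomness.

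\begin{definition}\label{def:rule}
A $C$-cluster rule consists of a Borel map $c:(0,2]\to\{1,\dots,C\}$ and of numbers $\chi(c,k;c',k')\in[0,1]$, nonincreasing in $k$, such that
\[\chi(c,k;c',k')+\chi(c',k';c,k)=1.\]
Queue $v$ belongs to cluster $c(\lambda_v)$. A queue of cluster $c$ and load $k$ is preferred to one of cluster $c'$ and load $k'$ with probability $\chi(c,k;c',k')$.
\end{definition}

The least-loaded rule, with ties broken by a fair coin, is a one-cluster rule. With $\nu=\delta_1$ it gives the homogeneous model of \cite{FG,FS}.

Let $X_v$ be the load of queue $v$. Let $A=\mu(M-\sum_vX_v)/N$ be the rate of attempts per queue, and $q_v/N$ the probability, given the past, that an attempt goes to $v$. We write $(\lambda,X,q)$ for the values at a uniformly chosen queue, and $\E$ for the long-run mean. For a general rule, $\E$ refers to any limit point of the time-averaged laws. Put
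\[
L=\E[\lambda;X=0],\qquad B=\E[Aq;X=K],\qquad \ell=L+B,\qquad P=\Pp(X\in\{0,K\}).
\]
Thus $\ell$ is the loss and $P$ is the proportion of problematic queues.

Each queue moves from $k$ to $k+1$ as often as from $k+1$ to $k$. Let $f$ be a function on $\{-1,\dots,K\}$, which may also depend on the queue, and let $\nabla f(k)=f(k)-f(k-1)$. Then
\begin{equation}\label{balance}
\E[(\lambda-Aq)f(X)]=\E[\lambda\nabla f(X)]+\E[\lambda f(-1);X=0]-\E[Aq\,f(K);X=K].
\end{equation}
In particular $\E A=\E\lambda-L+B$.

A set containing a fraction $x$ of the queues receives an attempt with probability at most
\[H(x)=(1-\beta)x+\beta\bigl(1-(1-x)^2\bigr)=(1+\beta)x-\beta x^2 .\]
Let $U$ have the uniform law $\nu_\beta$ on $[1-\beta,1+\beta]$, which is the law of $H'$ at a uniform point of $[0,1]$. For $\rho>0$,
\begin{equation}\label{Psi}
\Psi_\rho(\theta):=\E(\rho U-\theta)^+=\max_{0\leq x\leq1}\bigl(\rho H(x)-\theta x\bigr)\leq\frac{((1+\beta)\rho-\theta)^2}{4\beta\rho},
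\end{equation}
with equality for $\theta$ in $I_\rho=[(1-\beta)\rho,(1+\beta)\rho]$.

Write $Z\preceq Z'$ if $\E\varphi(Z)\leq\E\varphi(Z')$ for all convex $\varphi$. Equivalently, the means are equal and $\E(Z-\theta)^+\leq\E(Z'-\theta)^+$ for all $\theta$. Applying the bound $H$ to the sets $\{v:q_v>\theta\}$ shows that, for every rule and conditionally on the past,
\begin{equation}\label{order}
q\preceq U .
\end{equation}

\begin{definition}
A profile $\nu$ is balanced if $\nu\preceq\nu_\beta$.
\end{definition}

This condition is necessary for the loss to vanish. Indeed, \eqref{balance} with $f=1_{\{\lambda>\theta\}}$ gives $\E[\lambda;\lambda>\theta]-L\leq H(\Pp(\lambda>\theta))\,\E A$. Hence, for every rule and every $K$,
\[\liminf_{N\to\infty}\ell\geq\int(\lambda-\theta)^+\,\nu(d\lambda)-\Psi_1(\theta).\]
Proposition~\ref{prop:C} will show that it is also sufficient.

\section{Convergence Results}\label{sec:conv}

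\subsection{The dynamical system}
Fix a cluster rule and let $M/N\to s>0$. Let $u_k(\lambda)$ be the proportion of the queues of rate $\lambda$ with at least $k$ customers, with $u_0=1$ and $u_{K+1}=0$. The size of the pool per queue is $y=s-\int\sum_{k=1}^Ku_k\,d\nu\geq0$. The mean-field equations are, for $1\leq k\leq K$,
\begin{equation}\label{ode}
\dot u_k(\lambda)=\mu y\,q_{c(\lambda),k-1}\bigl(u_{k-1}(\lambda)-u_k(\lambda)\bigr)-\lambda\bigl(u_k(\lambda)-u_{k+1}(\lambda)\bigr),
\end{equation}
where
\[
q_{c,k}=1-\beta+2\beta\int\sum_{j=0}^K\chi(c,k;c(\lambda'),j)\bigl(u_j(\lambda')-u_{j+1}(\lambda')\bigr)\,\nu(d\lambda').
\]

\begin{proposition}\label{prop:conv}
For every profile, cluster rule and $s>0$, equation~\eqref{ode} has a unique equilibrium point. Under the invariant measure of the network, $A$ and the empirical law of $(\lambda,X,q)$ converge in probability, as $N\to\infty$, to their values at this point. In particular $L$, $B$ and $P$ converge.
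\end{proposition}

The proof follows standard lines and is in the Appendix.

\subsection{Description of the equilibrium point}
A \emph{schedule} is a sequence $a_0\geq\dots\geq a_K\geq0$. For $\lambda>0$, the birth and death process with birth rates $a_k$ and death rate $\lambda$ has stationary law
\begin{equation}\label{bd}
p(k)\propto\lambda^{-k}a_0\cdots a_{k-1},\qquad 0\leq k\leq K.
\end{equation}
At equilibrium, $A$ is a constant $\rho=\mu y>0$, called the \emph{return rate}. Given $\lambda$, the load $X$ has law~\eqref{bd} for the schedule $a_k=\rho\,q_{c(\lambda),k}$ of its cluster. Conversely, any $\rho>0$ and schedules satisfying these relations describe the equilibrium for the fleet size $s=\rho/\mu+\E X$.

From now on, cluster rules are considered in this limit. With $W=a_X=Aq$, equation~\eqref{balance} still holds, and
\begin{equation}\label{eq}
W\preceq\rho U,\qquad \rho=1-L+B .
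\end{equation}

\section{Performance Analysis}\label{sec:perf}

\begin{definition}
Let $\ell_C(\nu,K)$ be the infimum of the loss over $C$-cluster rules and fleet sizes $s>0$, and let $\ell_\infty=\inf_C\ell_C$. For $1\leq C\leq\infty$, let $\bar\ell_C(K)$ be the supremum of $\ell_C(\nu,K)$ over balanced profiles.
\end{definition}

Below, $o(\cdot)$ and $O(\cdot)$ refer to $K\to\infty$, with $\beta$ and the auxiliary parameters $\delta,\varepsilon\in(0,1/4)$ fixed.

\subsection{Preliminary results on schedules}
The equilibrium of a given rule is not explicit. We therefore start from schedules, and look for a rule afterwards. For a rate $\lambda$, a schedule $a$, a load $X$ with law~\eqref{bd} and $\theta\geq0$, define
\begin{equation}\label{g}
g_\lambda(\theta)=\lambda p(0)+\E(a_X-\theta)^+=\lambda-\theta+a_Kp(K)+\E(\theta-a_X)^+
\end{equation}
and, for $0\leq k\leq K$,
\[
G_{\lambda,k}(\theta)=\lambda p(0)+\sum_{j<k}(a_j-\theta)p(j)=\lambda\Pp(X\leq k)-\theta\,\Pp(X<k).
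\]
Both identities come from $a_jp(j)=\lambda p(j+1)$. Clearly $g_\lambda(\theta)$ is at least $G_{\lambda,k}(\theta)$ and at least $(\lambda-\theta)^+$. Primes refer to a second schedule $a'$ with the same $\lambda$.

\begin{lemma}\label{lem:comp}
(i) If $p(k)>0$ and $p'(j)p(k)\geq p(j)p'(k)$ for all $j$, then $G'_{\lambda,k}(\theta)\leq g_\lambda(\theta)$ for all $\theta\geq0$.

(ii) Let $a_K=0$ and $0\leq t_-\leq t_+$. If $a'_j$ is the point of $[t_-,t_+]$ closest to $a_j$ for each $j$, then $g'_\lambda\leq g_\lambda$ on $[t_-,t_+]$.
\end{lemma}

\begin{proof}
(i) If $p'(k)=0$, then $p'$ is carried by $\{0,\dots,k-1\}$ and $G'_{\lambda,k}(\theta)=\lambda-\theta$. Otherwise put $S=\Pp(X<k)/p(k)$ and $T=\Pp(X>k)/p(k)$, so that $S'\geq S$ and $T'\geq T$. One has
\[
G_{\lambda,k}(\theta)-(\lambda-\theta)^+=\frac{\min(\lambda,\theta)-(\theta-\lambda)^+S-(\lambda-\theta)^+T}{1+S+T}.
\]
The positive part of the right-hand side is nonincreasing in $S$ and $T$. Hence $G'_{\lambda,k}(\theta)\leq\max(G_{\lambda,k}(\theta),(\lambda-\theta)^+)\leq g_\lambda(\theta)$.

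(ii) Let $\theta\in[t_-,t_+]$ and let $k\leq K$ be the number of indices with $a_j>\theta$. Then $\theta\leq a'_j\leq a_j$ for $j<k$, and $a_j\leq a'_j\leq\theta$ for $j\geq k$. So $g'_\lambda(\theta)=G'_{\lambda,k}(\theta)$, and the hypothesis of (i) holds by~\eqref{bd}.
\end{proof}

\begin{definition}
Let $\rho>0$. A cluster map with one schedule per cluster is $(\rho,L_0)$-admissible for $\nu$ if
\[
\int g_\lambda(\theta)\,\nu(d\lambda)\leq\Psi_\rho(\theta)+L_0\qquad\text{for all }\theta\in I_\rho,
\]
where $g_\lambda$ is computed with the schedule of cluster $c(\lambda)$. We then write $B_0=L_0+\rho-1$.
\end{definition}

By~\eqref{eq}, the equilibrium schedules of any cluster rule are $(\rho,L)$-admissible. There is a converse. With one cluster, the rule can be taken to be least-loaded.

\begin{proposition}\label{prop:LL}
If a single schedule is $(\rho,L_0)$-admissible for $\nu$, then for some fleet size the least-loaded rule has return rate $\rho$, $L\leq L_0$ and $B\leq B_0$. Consequently, for every profile and every $K$, the infimum over $s$ of its loss equals $\ell_1(\nu,K)$.
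\end{proposition}

\begin{proof}
To a probability vector $m$ on $\{0,\dots,K\}$ associate the schedule
\[a'_k=\rho\Bigl(1-\beta+\beta m_k+2\beta\sum_{j>k}m_j\Bigr),\]
and then the $\nu$-average of the laws~\eqref{bd}. By Brouwer's theorem this map has a fixed point $m$. It is an equilibrium of the least-loaded rule with return rate $\rho$.

Let $a$ be the admissible schedule. Choose $k$ minimizing $(a'_0\cdots a'_{k-1})/(a_0\cdots a_{k-1})$ among the indices $0\leq k\leq K$ with a positive denominator. Then Lemma~\ref{lem:comp}(i) applies with this same $k$ for every $\lambda$.

Put $x=\sum_{j<k}m_j$ and $\theta=\rho H'(x)\in I_\rho$. The rule designates a queue with load below $k$ whenever one is drawn, so $\sum_{j<k}a'_jm_j=\rho H(x)$. Therefore
\[
L+\Psi_\rho(\theta)=L+\rho H(x)-\theta x=\int G'_{\lambda,k}(\theta)\,d\nu\leq\int g_\lambda(\theta)\,d\nu\leq\Psi_\rho(\theta)+L_0 .
\]
Thus $L\leq L_0$ and $B=L+\rho-1\leq B_0$. The last assertion follows by taking for $a$ the equilibrium schedule of any one-cluster rule.
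\end{proof}

With several clusters, the following known fact is needed \cite{Border,GKRS}. A short proof is recalled in the Appendix.

\begin{lemma}\label{lem:border}
Let $Z$ take finitely many values, with $Z\preceq V$ for $V$ uniform on $[0,1]$. There is a function $\chi:\mathbb R^2\to[0,1]$, nondecreasing in its first argument, such that $\chi(z,z')+\chi(z',z)=1$, and $\E\chi(z,Z)=z$ for every $z$ in the support of $Z$.
\end{lemma}

\begin{lemma}\label{lem:rule}
Let a family of $C$ schedules with $a_K=0$ be $(\rho,L_0)$-admissible for $\nu$. Then some $C$-cluster rule has, for some fleet size, return rate $\rho$, $L\leq L_0$ and $B\leq B_0$. Its equilibrium schedules are the given ones, clipped to a common interval $[t_-,t_+]\subset I_\rho$ as in Lemma~\ref{lem:comp}(ii).
\end{lemma}

\begin{proof}
For $(r,x)\in[0,1]^2$, clip all the schedules to
\[
t_-=\rho-\beta\rho\,r\min(1,2-2x),\qquad t_+=\rho+\beta\rho\,r\min(1,2x).
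\]
Define $W$, $L$ and $B$ from the clipped schedules and the laws~\eqref{bd}, with $\lambda$ distributed as $\nu$. Then $L$ and $B$ are continuous in $(r,x)$, and $\E W=1-L+B$. By Lemma~\ref{lem:comp}(ii), for $\theta\in[t_-,t_+]$,
\begin{equation}\label{clip}
L+\E(W-\theta)^+=1-\theta+B+\E(\theta-W)^+\leq\Psi_\rho(\theta)+L_0 .
\end{equation}
We look for a point where $W\preceq\rho U$ and $L\leq L_0$. At $r=0$ one has $W=\rho$, so we may assume that $L>L_0$ there. Put
\[F_1=\E W-\rho=(B-B_0)-(L-L_0),\qquad F_2=\min(L-L_0,\,B-B_0).\]
Then $F_1\leq0$ at $x=0$, $F_1\geq0$ at $x=1$, and $F_2>0$ at $r=0$. At $r=1$, either $t_+=(1+\beta)\rho$ and \eqref{clip} at $t_+$ gives $L\leq L_0$, or $t_-=(1-\beta)\rho$ and \eqref{clip} at $t_-$ gives $B\leq B_0$. So $F_2\leq0$ at $r=1$.

By the Poincar\'e--Miranda theorem, $F_1$ and $F_2$ have a common zero. There $\E W=\rho$ and $L=L_0$. Now \eqref{clip} gives $\E(W-\theta)^+\leq\Psi_\rho(\theta)$ on $[t_-,t_+]$. Outside this interval, $\E(W-\theta)^+=(\rho-\theta)^+\leq\Psi_\rho(\theta)$. Thus $W\preceq\rho U$.

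Give a queue of cluster $c$ and load $k$ the index $(a'_k/\rho-1+\beta)/(2\beta)$, where $a'$ is the clipped schedule of $c$. It is nonincreasing in $k$. Lemma~\ref{lem:border}, applied to the index of a random queue, provides a cluster rule with $\rho\,q_{c,k}=a'_k$ on all states of positive probability. The laws above are therefore its equilibrium.
\end{proof}

\subsection{An inequality for the uniform profile}
Both lower bounds on the loss come from the next lemma, with two different test functions.

\begin{lemma}\label{lem:master}
Let $\nu=\nu_\beta$. Let $f$ be as in~\eqref{balance}, with $|f|\leq R$, and $f=0$ on the queues with $\lambda<\delta$. For every rule and every $M$ such that $\ell\leq1$,
\[
\E[\lambda\nabla f(X)]\leq\left(\frac{6\beta\ell}{3-\delta}\;\E\frac{f(X)^2}{\lambda}\right)^{1/2}+\frac{8R\ell}{\delta^3}+\epsilon_N ,
\]
where $\epsilon_N\to0$ as $N\to\infty$ for fixed $R$ and $\delta$, uniformly in the rule and in $M$. At the equilibrium of a cluster rule, this holds with $\epsilon_N=0$.
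\end{lemma}

\begin{proof}
We write $\epsilon_N$ for any term of this kind. First,
\begin{equation}\label{pool}
\E|A-1|\leq\ell+\epsilon_N.
\end{equation}
At equilibrium this is~\eqref{eq}. For finite $N$, let $\varphi(x)=\sqrt{(x-1)^2+1/N}$. Then $|\varphi'|\leq1$, $\varphi''\leq\sqrt N$ and $(x-1)\varphi'(x)\geq|x-1|-N^{-1/2}$. The process $A$ jumps by $\pm\mu/N$, at a mean total rate at most $4N$. Since the mean drift of $\varphi(A)$ is zero,
\[
\E\bigl[\varphi'(A)\bigl(A-\lambda+\lambda1_{\{X=0\}}-Aq1_{\{X=K\}}\bigr)\bigr]\leq2\mu/\sqrt N .
\]
As the average of the $\lambda_v$ tends to $1$, this gives~\eqref{pool}.

Next let $D=(q-\lambda)^2(q+2\lambda)=q^3+2\lambda^3-3\lambda^2q$. By~\eqref{order}, the average of $q^3$ over the queues is always at most $\E U^3=1+\beta^2$. The average of $\lambda^3$ tends to this same number. Equation~\eqref{balance} with $f=\lambda^2$ gives
\[\E[\lambda^2Aq]\geq1+\beta^2-(1+\beta)^2L+(1-\beta)^2B-\epsilon_N.\]
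Together with $\E A=\E\lambda-L+B$, this yields
\begin{equation}\label{cubic}
\E[AD]\leq3(1+\beta^2)(B-L)+3(1+\beta)^2L-3(1-\beta)^2B+\epsilon_N=6\beta\ell+\epsilon_N .
\end{equation}

By \eqref{balance} and \eqref{pool}, $\E[\lambda\nabla f]\leq\E[A|\lambda-q|\,|f|]+3R\ell+\epsilon_N$. Let $\lambda\geq\delta$. If $q\geq(1-\delta)\lambda$, then $D\geq(3-\delta)\lambda(q-\lambda)^2$. Otherwise $D\geq2\delta^3|\lambda-q|$. By the Cauchy--Schwarz inequality,
\[
\E[A|\lambda-q|\,|f|]\leq\left(\frac{\E[AD]}{3-\delta}\,\E\frac{Af^2}{\lambda}\right)^{1/2}+\frac{R\,\E[AD]}{2\delta^3}.
\]
It remains to insert \eqref{cubic} and $\E[Af^2/\lambda]\leq\E[f^2/\lambda]+R^2\ell/\delta+\epsilon_N$, which follows from~\eqref{pool}.
\end{proof}

\subsection{Rules with $C$ clusters}
The upper bound uses schedules under which $a_X$ is nearly Gaussian, with mean $\lambda$ and variance about $2\beta/(CK)$. They are constructed in the Appendix. Let $\mathcal N$ be a standard normal variable, and put
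\[e_0(x)=\E(\mathcal N-|x|)^+,\qquad e_1(x)=(1+|x|/4)^{-2}.\]

\begin{lemma}\label{lem:gauss}
Let $C=o(K)$ and $\sigma^2=2\beta(1+\varepsilon)/((1-2\varepsilon)CK)$. For large $K$ there are $C$ clusters and schedules with $a_K=0$ such that, for all positive $\lambda\in I_1$ and all $\theta\in I_1$,
\[
g_\lambda(\theta)\leq\sigma\bigl(x^++e_0(x)+\varepsilon e_1(x)\bigr),\qquad x=(\lambda-\theta)/\sigma .
\]
\end{lemma}

\begin{proposition}\label{prop:C}
Uniformly in $C\geq1$, $\ell_C(\nu_\beta,K)\geq(1-o(1))/(CK)$. If $C=o(K)$, then
\[
\ell_C(\nu_\beta,K)\sim\bar\ell_C(K)\sim\frac1{CK}.
\]
\end{proposition}

\begin{proof}
\emph{Lower bound.} For a fixed schedule, let $m(\lambda)$ and $V(\lambda)$ be the mean and variance of the law~\eqref{bd}. Differentiation gives $\lambda m'(\lambda)=-V(\lambda)$, hence $\int_0^\infty V(\lambda)\,d\lambda/\lambda\leq K$. Summing over the clusters, every $C$-cluster rule satisfies, for the profile $\nu_\beta$,
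\begin{equation}\label{var}
\E\frac{(X-\E[X\mid\lambda])^2}{\lambda}\leq\frac{CK}{2\beta}.
\end{equation}
Let $f_R(k)$ be $k-\E[X\mid\lambda]$ clipped to $[-R,R]$. Then $\nabla f_R\geq0$, and $\nabla f_R(X)=1$ unless $|X-\E[X\mid\lambda]|>R-1$. Take $f=f_R1_{\{\lambda\geq\delta\}}$ and $R=(CK)^{2/3}$. By Chebyshev's inequality, \eqref{var} and $\lambda\leq4/\lambda$,
\[
\E[\lambda\nabla f(X)]\geq1-\delta-\frac{2CK}{\beta(R-1)^2}=1-\delta-o(1).
\]
We may assume $\ell\leq1/(CK)$, so that $R\ell\to0$. Lemma~\ref{lem:master} and \eqref{var} give
\[1-\delta-o(1)\leq\bigl(3CK\ell/(3-\delta)\bigr)^{1/2},\]
and $\delta$ is arbitrary.

\emph{Upper bound.} The functions $x^++e_0(x)$ and $x^++e_1(x)$ are convex, with $\int e_0=1/2$ and $\int e_1=8$. Moreover
\[e_0(x)/e_1(x)\leq(2\pi)^{-1/2}e^{-x^2/2+|x|/2}\leq1/2.\]
So the bound of Lemma~\ref{lem:gauss} is at most $\sigma\bigl(x^++(1-2\varepsilon)e_0(x)+2\varepsilon e_1(x)\bigr)$, which is a convex function of $\lambda$. Its integral under a balanced profile is at most its integral under $\nu_\beta$. Hence
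\[
\int g_\lambda(\theta)\,d\nu\leq\Psi_1(\theta)+L_0\quad\text{on }I_1,\qquad L_0=\frac{(1+32\varepsilon)\sigma^2}{4\beta}.
\]
Lemma~\ref{lem:rule} with $\rho=1$ gives $\bar\ell_C(K)\leq2L_0$ for large $K$. Finally $2L_0CK\to1$ as $\varepsilon\to0$.
\end{proof}

\subsection{Arbitrary rules}

\begin{proposition}\label{prop:all}
Let $\kappa=2\pi^2(1+\beta^2)/\beta$. Then
\[
\ell_\infty(\nu_\beta,K)\sim\bar\ell_\infty(K)\sim\frac{\kappa}{K^2}.
\]
Moreover, for the profile $\nu_\beta$, $\liminf_{N\to\infty}\inf\ell\geq(\kappa-o(1))/K^2$, where the infimum is over all rules, including those that use the whole past, and over all $M$.
\end{proposition}

\begin{proof}
\emph{Lower bound.} We may assume $\ell\leq1$. Let $\omega=(1-\delta)\pi/K$ and $F(k)=\omega\tan(\omega(k-K/2))$. On $[-1,K]$ one has $F=O(1/K)$, $F'=\omega^2+F^2$ and $F''=2FF'$. Thus $\nabla F=(1+o(1))(\omega^2+F^2)$ uniformly. Take $f=\lambda^2F1_{\{\lambda\geq\delta\}}$ and put $Q=\E[\lambda^3F(X)^2;\lambda\geq\delta]$. Lemma~\ref{lem:master} reads
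\[
(1-o(1))\bigl(\omega^2\,\E[\lambda^3;\lambda\geq\delta]+Q\bigr)\leq\Bigl(\frac{6\beta\ell\,Q}{3-\delta}\Bigr)^{1/2}+O(\ell/K)+\epsilon_N .
\]
Since $\sqrt{bQ}-tQ\leq b/(4t)$ for $b\geq0$ and $t>0$, it follows that
\[
\omega^2\,\E[\lambda^3;\lambda\geq\delta]\leq(1+o(1))\frac{6\beta\ell}{4(3-\delta)}+\epsilon_N .
\]
Let $N\to\infty$, then $K\to\infty$, then $\delta\to0$, and use $\E U^3=1+\beta^2$.

\emph{Upper bound.} On $[0,1]$ let $\psi(x)=\sin(\pi x)\min(1,\sin(\pi x)/\varepsilon)$. This function is symmetric, log-concave and $2\pi$-Lipschitz, and $\psi(x)/x^2$ is nonincreasing. Put
\[\psi_k=\psi\Bigl(\frac{k+1}{K+2}\Bigr),\qquad z_k=\frac{\psi_{k+1}^2}{\psi_k^2}.\]
Then $z_k$ is nonincreasing, $z_K=0$, and $z_k\leq((k+2)/(k+1))^4$.

First give each rate $\lambda$ its own schedule $a_k=\lambda z_k$. The law~\eqref{bd} is $p(k)\propto\psi_k^2$ for every $\lambda$, and $p(0)=p(K)=O(K^{-5})$. Also $\E z_X=1-p(0)$. Define $\rho$ by
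\[
\frac1\rho=\sum_{k<K}\frac{p(k)}{z_k}
=1-p(0)+\frac{\sum_{k<K}(\psi_k-\psi_{k+1})^2(1+\psi_k/\psi_{k+1})^2}{\sum_{k\leq K}\psi_k^2}.
\]
As $\psi_k/\psi_{k+1}\leq4$ for $k<K$, dominated convergence gives $1-\rho\sim J_\varepsilon/K^2$, where $J_\varepsilon=4\int\psi'^2/\int\psi^2$. Note that $J_\varepsilon\to4\pi^2$ as $\varepsilon\to0$.

The function $g_\lambda(\theta)=\lambda p(0)+\E(\lambda z_X-\theta)^+$ is convex in $\lambda$. For a balanced profile and $\theta\in I_\rho$, equation~\eqref{Psi} therefore gives
\begin{align*}
\int g_\lambda(\theta)\,d\nu&\leq p(0)+\sum_{k<K}p(k)\Psi_{z_k}(\theta)\\
&\leq\frac{(1+\beta)^2-2(1+\beta)\theta+\theta^2/\rho}{4\beta}+O(K^{-5})\\
&=\Psi_\rho(\theta)+\frac{(1+\beta)^2}{4\beta}(1-\rho)+O(K^{-5}).
\end{align*}
To obtain finitely many clusters, round $\lambda$ up to a multiple of $2/C$ in the schedule. Let $d_C(\lambda)$ be the resulting change of $g_\lambda$ in the supremum norm. It is bounded, and tends to $0$ for each $\lambda$ as $C\to\infty$. Choose $C$ so large that
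\begin{equation}\label{round}
\int\bigl(d_C(\lambda)+\min(1,d_C(\lambda)/\lambda)\bigr)\,\nu(d\lambda)\leq K^{-5}.
\end{equation}
The rounded schedules are $(\rho,L_0)$-admissible, with
\begin{equation}\label{LB}
L_0=\frac{(1+\beta)^2}{4\beta}(1-\rho)+O(K^{-5}),\qquad B_0=\frac{(1-\beta)^2}{4\beta}(1-\rho)+O(K^{-5}).
\end{equation}
By Lemma~\ref{lem:rule}, $\limsup K^2\bar\ell_\infty(K)\leq J_\varepsilon(1+\beta^2)/(2\beta)$. Let $\varepsilon\to0$.
\end{proof}

\subsection{The proportion of problematic queues}
We now turn to the criterion of \cite{FG,FS}, with all customers following the rule. Under the least-loaded rule a return fails only when both queues are full, so $B=\rho\,\Pp(X=K)^2$. Keeping full queues rare then forces $B$ to be much smaller than $L$, and this costs a logarithmic factor.

\begin{proposition}\label{prop:P}
Let $\beta=1$ and let $\nu$ be uniform on $(0,2]$.

(i) Under the least-loaded rule, $\inf_sP\sim\dfrac{\log K}{4K}$.

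(ii) The infimum of $P$ over fleet sizes and over cluster rules, with any number of clusters, is asymptotic to $2\pi^2/K^2$.
\end{proposition}

\begin{proof}
\emph{Lower bound in (i).} We may assume $P\leq(\log K)/K$. Then $L\leq2P$, $\rho\leq2$ and $B\leq2P^2$. Put $\zeta=K^{-1/2+\delta}$, $\Lambda=\frac12\log(1/\zeta)$ and
\[
D=\frac{(W-\lambda)^2}{(W+\zeta)(\lambda+\zeta)^2}=\frac1{W+\zeta}-\frac1{\lambda+\zeta}+\frac{W-\lambda}{(\lambda+\zeta)^2}.
\]
Apply \eqref{eq} to the first term and \eqref{balance} to the last one. Since $\rho\geq1-L$ and $\E(U+\zeta)^{-1}\sim\Lambda$,
\begin{equation}\label{D}
\E D\leq\E\frac1{\rho U+\zeta}-\E\frac1{U+\zeta}+\frac B{\zeta^2}\leq(1+o(1))L\Lambda+o(1/K).
\end{equation}
Now use \eqref{balance} with $f=\lambda^{-2}f_R1_{\{\lambda\geq\zeta/\delta\}}$, where $R=\sqrt K+1$ and $f_R$ is defined after~\eqref{var}. The two boundary terms are bounded in absolute value by $RP/\zeta+RB/\zeta^2=o(1)$. By Chebyshev's inequality and~\eqref{var},
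\[\E[\lambda\nabla f]\geq\E[1/\lambda;\lambda\geq\zeta/\delta]-1/2\sim\Lambda.\]
Let $\lambda\geq\zeta/\delta$. If $W\leq(1+\delta)\lambda$, then $(W-\lambda)^2\leq(1+2\delta)^3\lambda^3D$. Otherwise $|W-\lambda|\leq12\lambda^2D/\delta$. By the Cauchy--Schwarz inequality and~\eqref{var},
\[
(1-o(1))\Lambda\leq\bigl((1+2\delta)^3\,\E D\cdot K/2\bigr)^{1/2}+12R\,\E D/\delta .
\]
The last term is $o(1)$ by~\eqref{D}. Using \eqref{D} again,
\[
2P\geq L\geq(1-o(1))\frac{2\Lambda}{(1+2\delta)^3K}=(1-o(1))\frac{(1/2-\delta)\log K}{(1+2\delta)^3K}.
\]
Let $\delta\to0$.

\emph{Upper bound in (i).} Let $\eta=K^{-1/2}$, and define $h$ by $\eta(e^{hK}-1)=3$, so that $h\sim(\log K)/(2K)$. Put $\alpha_j=\eta(e^{hj}-1)$ for $j\geq0$, and consider the schedule $a_k=\alpha_{K-k}$. Under~\eqref{bd}, $K-X$ is distributed as $J$ conditioned on $J\leq K$, where
\[
\Pp_\lambda(J=j)=\frac{\lambda^j}{Z(\lambda)\,\alpha_1\cdots\alpha_j},\qquad j\geq0,
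\]
and $Z(\lambda)$ is the normalizing constant. For $\lambda\leq2$, the ratio $\lambda/\alpha_j$ is at most $4/5$ as soon as $j\geq K-1/(10h)$. So $\Pp_\lambda(J>K)=O(h^2)$ uniformly.

The mixture of these laws over $\lambda$ is explicit. It is a case of an integral of Ramanujan \cite{Askey}, computed as follows. The power series $Z$ satisfies $Z(e^h\lambda)=(1+\lambda/\eta)Z(\lambda)$. With $M_j=\int_0^\infty\lambda^jZ(\lambda)^{-1}d\lambda$, this gives
\[M_j=e^{-h(j+1)}M_j+e^{-h(j+2)}M_{j+1}/\eta,\qquad\text{that is,}\qquad M_{j+1}=e^h\alpha_{j+1}M_j.\]
By Frullani's formula, $h=\int_0^\infty(Z(\lambda)^{-1}-Z(e^h\lambda)^{-1})\,d\lambda/\lambda=e^{-h}M_0/\eta$. Hence
\[\int_0^\infty\Pp_\lambda(J=j)\,d\lambda=\eta he^{h(j+1)}.\]
Spread this mass uniformly on the interval with center $\alpha_j$ and half-length $\eta e^{hj}\tanh(h/2)$. These intervals tile $[-\eta\tanh(h/2),\infty)$, and the resulting density is the constant $he^h/(2\tanh(h/2))=1+h+O(h^2)$. By \eqref{g} and Jensen's inequality, for large $K$ and all $\theta\geq0$,
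\begin{align*}
\int g_\lambda(\theta)\,d\nu&\leq1-\theta+\bigl(1+h+O(h^2)\bigr)\frac{(\theta+\eta h/2)^2}{4}\\
&\leq1-\theta+\frac{\theta^2}{4\rho}+O(\eta^2h),\qquad\text{where }\frac1\rho=1+(1+\delta)h .
\end{align*}
Since $\Psi_\rho(\theta)=\rho-\theta+\theta^2/(4\rho)$ on $I_\rho$, the schedule is admissible with $L_0=1-\rho+O(h/K)$. By Proposition~\ref{prop:LL}, for some fleet size the least-loaded rule has return rate $\rho$,
\[L\leq(1+\delta+o(1))h,\qquad\text{and}\qquad\Pp(X=K)=\sqrt{B/\rho}=O(\sqrt{h/K})=o(h).\]

It remains to see that, in this equilibrium, the empty queues have rates close to $2$. Let $m_k=\Pp(X=k)$. The equilibrium schedule is $a'_k=\rho(2\Pp(X>k)+m_k)$, which gives $\E W^2=\rho^2(4-\sum_km_k^3)/3$. On the other hand, by~\eqref{balance},
\[\E W^2\geq\E\lambda^2+2\E[\lambda(W-\lambda)]\geq4/3-4L.\]
As $\rho\leq1$, it follows that $\max_km_k=O(h^{1/3})$. So $a'_k\geq2-\delta/2$ for all $k<k_1$, with $k_1$ of order $h^{-1/3}$. A queue with $\lambda\leq2-\delta$ is then empty with probability at most $((2-\delta)/(2-\delta/2))^{k_1}=o(h)$. Thus $P\leq L/(2-\delta)+o(h)$. Let $\delta\to0$.

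\emph{Proof of (ii).} For any cluster rule, $\ell\leq2\max(1,\rho)P$ and $\rho\leq1+2\rho P$. The lower bound thus follows from Proposition~\ref{prop:all}, with $\kappa=4\pi^2$.

For the upper bound, take the rule constructed in the proof of that proposition. By~\eqref{LB}, $L\leq(J_\varepsilon+o(1))/K^2$ and $B=O(K^{-5})$. A customer who draws two full queues fails, so $\Pp(X=K)\leq\sqrt{B/\rho}=O(K^{-5/2})$.

Since $W\leq t_+$, one has $L\geq\E(\lambda-t_+)^+$, and so $t_+\to2$. By Lemma~\ref{lem:comp}(ii) at $\theta=t_+$, a queue with $\lambda\leq2-\delta$ is empty with probability at most
\[
p(0)+\sum_kp(k)(z_k-1-\delta/4)^++\min(1,d_C(\lambda)/\lambda)
\]
for large $K$, where $p(k)\propto\psi_k^2$. Only bounded values of $k$ contribute to the sum, which is therefore $O(K^{-5})$. By~\eqref{round}, $P\leq L/(2-\delta)+O(K^{-5/2})$. Let $\delta,\varepsilon\to0$.
\end{proof}

\section{Dimensioning the System}\label{sec:dim}

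The operator has two resources, the number $K$ of docks and the number $C$ of classes of stations that the rule tells apart. They can be exchanged for one another until $C$ is of order $K$.

\begin{corollary}\label{cor}
There are positive constants $b_1,b_2,K_0$, depending only on $\beta$, such that for all $C\geq1$ and $K\geq K_0$,
\[
\frac{b_1}{K\min(C,K)}\leq\ell_C(\nu_\beta,K)\leq\bar\ell_C(K)\leq\frac{b_2}{K\min(C,K)}.
\]
\end{corollary}

\begin{proof}
The lower bound combines Propositions~\ref{prop:C} and~\ref{prop:all}. Proposition~\ref{prop:C} holds along every sequence with $C/K\to0$. So there is $\gamma>0$ such that $\bar\ell_C(K)\leq2/(CK)$ whenever $K$ is large and $C\leq\gamma K$. For larger $C$, use only $\lfloor\gamma K\rfloor$ clusters.
\end{proof}

{\bf One-cluster case.} Suppose that a small loss $\epsilon$ must be attainable for every balanced profile. By Propositions~\ref{prop:LL} and~\ref{prop:C}, the least-loaded rule needs $K\sim1/\epsilon$, and no other one-cluster rule does better. A larger $\beta$ enlarges the set of balanced profiles but leaves this capacity unchanged to first order.

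{\bf Many-cluster case.} A fixed number $C$ of clusters divides the required capacity by $C$. With no limit on $C$, it falls to
\[K\sim\pi\sqrt{\frac{2(1+\beta^2)}{\beta\epsilon}},\]
and no further information on the past or present state of the network lowers it to first order. The mean trip time $1/\mu$ enters only through the fleet size $s=\rho/\mu+\E X$.

\section{Conclusion}\label{sec:concl}

The exponential performance of two-choice regulation among identical stations does not extend to all the heterogeneous networks that choice is able to balance. Over this class, the best possible guarantee on the loss is of order $1/K$ for one-cluster rules and $1/K^2$ for arbitrary rules, with the constants given above.

These results are asymptotic. For $\beta=1$ the leading terms $1/K$ and $4\pi^2/K^2$ cross near $K=40$, so lower-order terms matter at usual capacities. The extremal profile lies on the boundary of the balanced class, and no lower bound is claimed for other profiles. The bound $1/(CK)$ concerns the rules of Definition~\ref{def:rule}, whereas a rule with memory could learn the rates. When $C$ is proportional to $K$, the order of the loss is known but its constant is not.

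\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:conv}}
The system is cooperative and has a linear first integral, a structure known to force convergence in finite dimension \cite{Mier}. We argue directly. Treat $y$ as a separate coordinate, with
\[
\dot y=\int\lambda u_1\,d\nu-\mu y+\mu y\int q_{c(\lambda),K}\,u_K\,d\nu .
\]
The state space is closed and convex in $L^1(\nu)^K\times\mathbb R$, and the vector field is Lipschitz on it. The average of $q$ over the queues is identically $1$, so the vector field preserves $y+\int\sum_ku_k\,d\nu$ identically.

Since $\chi(c,k;c',k')$ is nondecreasing in $k'$, summation by parts shows that $q_{c,k}$ is a nondecreasing affine function of $u$. The derivative of the vector field is thus a positive operator minus a diagonal one, the latter bounded by $b=2+\mu+2\mu s$. As it preserves total mass, it generates a Markov jump process on $((0,2]\times\{1,\dots,K\})\cup\{\text{pool}\}$, with total jump rate at most $b$. This process jumps from $(\lambda,k)$ to $(\lambda,k-1)$ at rate at least $\lambda$, where $(\lambda,0)$ stands for the pool.

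View the difference $d(t)$ of two solutions as a signed measure of mass zero on this space. Averaging the derivative along the segment between the two solutions shows that $d$ solves the forward equation of a time-dependent jump process with the same properties. From the pool, or from any state with $\lambda\geq\delta$, this process is in the pool one unit of time later with probability at least $\gamma=e^{-b}\delta^K/K!$. The other states carry a mass at most $K\nu((0,\delta))$ under $|d|$. Positive and negative masses cancel in the pool, so the total variation norm is nonincreasing and satisfies
\[
\|d(t+1)\|\leq(1-\gamma)\|d(t)\|+2\gamma K\nu((0,\delta)).
\]
As $\delta$ is arbitrary, $\|d(t)\|\to0$ uniformly in the initial conditions. Comparing a solution with its time shifts shows that it converges. Hence there is a unique equilibrium point, and it attracts all solutions uniformly.

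The last step is classical (see for instance \cite{BL}). The empirical measure of the triples $(\lambda_v,c(\lambda_v),X_v)$ lives on a compact space, and its marginal on the first two coordinates converges by the law of large numbers. Its integral against a continuous function has a bounded drift, which depends continuously on the measure and on $M/N$, and a martingale part with variance $O(1/N)$ on bounded time intervals. So the stationary processes are tight, and every limit point is a stationary process whose paths solve~\eqref{ode}. By uniform attraction, it is constant and equal to the equilibrium point. \qed

\subsection{Proof of Lemma~\ref{lem:border}}
By Strassen's theorem \cite{Strassen}, $Z\preceq V$ implies that there is a coupling with $\E[V\mid Z]=Z$. For $z,z'$ in the support of $Z$, let $\chi(z,z')$ be the probability that a draw of $V$ given $Z=z$ exceeds an independent draw given $Z=z'$. Then $\chi(z,z')+\chi(z',z)=1$ and $\E\chi(z,Z)=\E[V\mid Z=z]=z$.

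Let $m_z=\Pp(Z=z)$. Among the $[0,1]$-valued matrices with these two properties, choose $\chi$ minimizing $\sum m_zm_{z'}(\chi(z,z')-1/2)^2$. Suppose that $z>z'$ and $\chi(z,x)<\chi(z',x)$ for some $x$. Then $\chi(z,y)>\chi(z',y)$ for some $y$. The matrix
\[E=\Bigl(\frac{1_z}{m_z}-\frac{1_{z'}}{m_{z'}}\Bigr)\otimes\Bigl(\frac{1_x}{m_x}-\frac{1_y}{m_y}\Bigr)\]
has zero weighted row and column sums. For small $t>0$, the matrix $\chi+tE$ has entries in $[0,1]$ and a smaller cost. So does $1-(\chi+tE)^{\top}=\chi-tE^{\top}$. Their average has the two properties and, by convexity, a smaller cost. This is a contradiction, so $\chi$ is monotone. It is extended to $\mathbb R^2$ by a nondecreasing rounding of both arguments to the support of $Z$. \qed

\subsection{Proof of Lemma~\ref{lem:gauss}}
Note that $\sigma\to0$ and $K\sigma\to\infty$. All estimates are uniform in $\lambda$.

\emph{The schedules.} Let $T(w)=(w^2/2+\varepsilon w)/\sigma^2$ for $w\geq0$. Let $\alpha$ be its inverse, extended by $0$ on the negative half-line, so that $\alpha'=\sigma^2/(\alpha+\varepsilon)$ on $(0,\infty)$. The interval $T(I_1)$ has length $(1-2\varepsilon)CK$. Cut it into $C$ intervals $[t_c,t_c+(1-2\varepsilon)K]$, whose preimages are the clusters. For cluster $c$, put
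\[
\alpha_k=\alpha\bigl(t_c+(1-\varepsilon)K-k\bigr),\qquad w_k=\bigl((k+1)(K+1-k)\bigr)^8,\qquad a_k=\alpha_kz_k,
\]
where $z_k=w_{k+1}/w_k$ for $k\leq K$ and $z_{K+1}=0$. This is a bounded schedule with $a_K=0$. With $d(k)=\min(k+1,K+1-k)$, one has $z_k=1+O(1/d(k))$ and $z_k-z_{k+1}=O(d(k)^{-2})$.

\emph{The ends are rarely visited.} For $\lambda$ in cluster $c$, $p(k)\propto w_k\prod_{j<k}(\alpha_j/\lambda)$. One has $\alpha_j\geq\lambda$ for $j\leq\varepsilon K$, and $\alpha_j\leq\lambda$ for $j\geq(1-\varepsilon)K$. Let $d(k)\leq\varepsilon K/4$, and let $j$ be on the same side as $k$ with $\varepsilon K/4\leq d(j)\leq\varepsilon K/2$. Then $p(k)\leq p(j)w_k/w_j$. Averaging over $j$ gives $p(k)=O(d(k)^8K^{-9})$. Hence
\[
p(0)=O(K^{-9}),\qquad\E\,d(X)^{-8}=O(K^{-8})=o(\sigma^8).
\]
Put $W=a_X$, $\Delta=a_X-a_{X+1}$ and $\Gamma=W\Delta/\sigma^2$. From
\[\Delta=(\alpha_X-\alpha_{X+1})z_{X+1}+\alpha_X(z_X-z_{X+1})\]
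and the formula for $\alpha'$, it follows that
\begin{equation}\label{Gamma}
\E\Delta^4=O(\sigma^8),\qquad\Gamma-\frac W{W+\varepsilon}\to0\ \text{ in probability}.
\end{equation}

\emph{Gaussian limit.} We use Stein's characterization of the normal law \cite{Stein}. Put $\xi=(W-\lambda)/\sigma$, $\tau=\Delta/\sigma$ and $\xi_0=(a_0-\lambda)/\sigma\geq0$. The relations $a_kp(k)=\lambda p(k+1)$ and $a_K=0$ give, for smooth $F$,
\begin{equation}\label{stein}
\E[\xi F(\xi)]=\E\Bigl[\Gamma\int_0^1F'(\xi-t\tau)\,dt\Bigr]-\frac{\lambda p(0)}{\sigma}F(\xi_0).
\end{equation}
With $F(x)=x^3$ this yields $\E\xi^4\leq5\,\E[\Gamma(\xi^2+\tau^2)]$. By \eqref{Gamma}, $\E\Gamma^2=O(1)$ and $\E\tau^4\to0$. The Cauchy--Schwarz inequality then gives $\E\xi^4=O(1)$.

Take any sequence $K\to\infty$ along which $\lambda$ converges to some $\lambda_*$. Then $W\to\lambda_*$ in probability, and $\Gamma\to v=\lambda_*/(\lambda_*+\varepsilon)\leq1$ in $L^1$. By \eqref{stein} with $F(x)=e^{itx}$, the characteristic function $\phi$ of any limit point of $\xi$ satisfies $\phi'(t)=-vt\phi(t)$. So $\xi$ converges in law to $\sqrt v\,\mathcal N$. With the fourth moment bound, it follows that, uniformly in $\lambda$ and $x$,
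\[
\E(\pm\xi-|x|)^+\leq\min\bigl(e_0(x)+o(1),\,O(|x|^{-3})\bigr)\leq e_0(x)+o(1)\,e_1(x).
\]

\emph{End of the proof.} Let $x=(\lambda-\theta)/\sigma$. By~\eqref{g}, $g_\lambda(\theta)/\sigma-x^+$ equals $\E(-\xi-|x|)^+$ if $\theta\leq\lambda$, and $\E(\xi-|x|)^++\lambda p(0)/\sigma$ otherwise. Since $|x|\leq2/\sigma$, one has $\lambda p(0)/\sigma=o(\sigma^2)=o(1)\,e_1(x)$. The lemma follows. \qed

\end{document}
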